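\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\square$\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\z}{\mathfrak{z}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{Controllability of discrete-time linear systems on Lie groups with finitely many control values}
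\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a discrete-time linear system on a connected Lie group $G$ whose reachable and controllable sets from the identity, $\RR$ and $\CC$, are open. We ask how many steps are needed to join the points of a compact neighborhood of the identity in $\RR\cap\CC$, with precision $\eps$ and along bounded trajectories, when the controls take values in a finite set independent of $\eps$. For each $\eta>0$, a suitable finite set needs only $O(\eps^{-\eta})$ steps. Our main theorem says that some finite set attains the optimal order $\log(1/\eps)$ if, and only if, no eigenvalue of the drift on $\g/[\g,\g]$ belongs to a certain subset of the unit circle, which is the same for all groups and systems. We show that this subset is residual, that it has measure zero, and that its algebraic elements are exactly the roots of unity. A root of unity among these eigenvalues forces a positive power of $1/\eps$ steps. When $G$ is solvable and the whole spectrum of the drift lies on the unit circle, one finite set serves for all compact subsets of $G$.
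\end{abstract}

\section{Introduction}

A discrete-time linear control system on $\R^d$ has the form
\[
\Sigma_d:\ x_{k+1}=Ax_k+Bu_k,\qquad u_k\in U\subset\R^m .
\]
For invertible $A$ and a compact convex neighborhood $U$ of $0$, controllability amounts to the Kalman rank condition together with the requirement that the spectrum of $A$ lie on the unit circle (see Colonius, Cossich and Santana \cite{CCS}). A digital device, however, produces only finitely many control values. Then only countably many states can be reached from a given one, and two questions arise: whether every target can still be approximated, and how long this takes. Chitour and Piccoli \cite{CP} answered the first question for $(\Sigma_d)$. They constructed finite control sets that give density on compact sets, and they found arithmetic obstructions for some prescribed control sets. See also Bicchi, Marigo and Piccoli \cite{BMP}.

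On a connected Lie group $G$, the role of $(\Sigma_d)$ is played by the systems
\[
\Sigma:\ g_{k+1}=f_{u_k}(e)\,f_0(g_k),\qquad u_k\in U,
\]
of \cite{CCS1}, where the drift $f_0$ is an automorphism. Following the continuous-time work of Da Silva \cite{DS}, Ayala, Cavalheiro, Cossich and Santana \cite{ACCS} obtained controllability on solvable groups when the reachable set $\RR$ and the controllable set $\CC$ of the identity are open, and $df_0$ is a product of exponentials of derivations with spectrum on the unit circle. Groups with finite semisimple center are considered in \cite{CSC}. These results use a continuum of control values.

Without drift, the second question is the Solovay--Kitaev problem. Counting words shows that precision $\eps$ requires at least $c\log(1/\eps)$ steps. On simple groups this order is attained by algebraic generators, as a consequence of spectral gap theorems \cite{HRC,BG,BdS,BISG}. On perfect matrix groups Kuperberg obtained a power of $\log(1/\eps)$ for every finite symmetric set generating a dense subgroup, whereas an abelian quotient forces a power of $1/\eps$ (see \cite[Sections 1 and 2]{Ku}). For a rotation of the plane, the problem leads to small values of integer polynomials on the unit circle, which also appear in the local limit theorems of Drogin and Hern\'andez \cite{DH}.

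Here we treat both questions for every connected Lie group and every drift. Assume that $\RR$ and $\CC$ are open, let the initial and final states range over a compact neighborhood of $e$ in $\RR\cap\CC$, and require the trajectories to remain bounded. Theorem \ref{main} establishes the following.
\begin{itemize}
\item[1)] For each $\eta>0$, some finite subset of $U$ gives precision $\eps$ in $O(\eps^{-\eta})$ steps.
\item[2)] Some finite subset of $U$ gives precision $\eps$ in $O(\log(1/\eps))$ steps if, and only if, every eigenvalue of $df_0$ on $\g/[\g,\g]$ is \emph{separating}.
\item[3)] If one of these eigenvalues is a root of unity, every finite subset needs at least a positive power of $1/\eps$ steps.
\end{itemize}
A number $\alpha$ is separating when the subset sums of $1,\alpha,\dots,\alpha^{n-1}$ include exponentially many points that are at most exponentially close. Nonzero numbers off the unit circle are separating, and so are algebraic numbers on the circle other than roots of unity. Thus, for a drift with algebraic eigenvalues, \emph{roots of unity on the abelianization are the only obstruction to logarithmic time}. Almost every point of the circle is separating as well (Theorem \ref{dioph}). This follows from a Diophantine estimate whose counterpart away from the circle is due to Varj\'u \cite{Va}.

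These are existence results. We do not estimate the size of the finite set, and we do not provide an algorithm for finding the controls.

Section \ref{s2} fixes the terminology. Section \ref{s3} solves the problem near the identity by induction on $\dim G$, with the restricted spectral gap theorem of \cite{BISG} as the input for the semisimple case. Section \ref{s4} contains the main theorem and its global form on solvable groups. Section \ref{s5} deals with generic eigenvalues on the unit circle and closes with examples.

\section{Preliminaries}\label{s2}

Throughout, $G$ is a connected Lie group of dimension $d$ with Lie algebra $\g$, and $\g'=[\g,\g]$. We fix a left-invariant Riemannian distance $\varrho$, put $|g|=\varrho(e,g)$ and write $B_r=\{g:|g|<r\}$. The unit circle is $\T$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. A set is \emph{$\eps$-dense} in another one if each point of the latter is within $\eps$ of the former.

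\subsection{Linear systems and finite control ranges}

Let $d\geq1$ and let $U\subset\R^m$ be a compact neighborhood of $0$. We consider
\begin{equation}\label{sys}
g_{k+1}=f_{u_k}(g_k),\qquad f_u(g)=f_u(e)f_0(g),\qquad u_k\in U,
\end{equation}
where $f_0$ is an automorphism of $G$ and $u\mapsto f_u(e)$ is continuous. By induction, the solutions satisfy $\varphi(k,g,u)=\varphi(k,e,u)f_0^k(g)$. Let $\RR_k$ be the compact set of all points $\varphi(k,e,u)$, let $\RR=\bigcup_k\RR_k$, and let $\CC$ be the set of points that can be steered to $e$.

\begin{definition}
A finite set $F\subset U$ \textbf{steers} a compact set $Q\subset G$ \textbf{in time} $T(\eps)$ if there is a compact set $Q'\subset G$ with the following property. For all small $\eps>0$ and all $x,y\in Q$, some control with values in $F$ takes $x$ to within $\eps$ of $y$ in at most $T(\eps)$ steps, without leaving $Q'$.
\end{definition}

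If $Q$ has interior points, then $T(\eps)\geq c\log(1/\eps)$, because there are only $|F|^n$ controls of length $n$.

\subsection{Separating numbers}

For $\alpha\in\C\setminus\{0\}$, put $S_n(\alpha)=\{\sum_{i<n}a_i\alpha^i:\ a_i\in\{0,1\}\}$.

\begin{definition}
The number $\alpha$ is \textbf{separating} if there are $\kappa,C>0$ such that, for all large $n$, the set $S_n(\alpha)$ contains at least $\ee^{\kappa n}$ points at mutual distances at least $\ee^{-Cn}$.
\end{definition}

\begin{proposition}\label{sep}
Let $\alpha\neq0$.
\begin{itemize}
\item[1)] If $|\alpha|\neq1$, or if $\alpha$ is algebraic and not a root of unity, then $\alpha$ is separating.
\item[2)] If $\alpha^q=1$, then $|S_n(\alpha)|\leq(n+1)^q$, so $\alpha$ is not separating. The non-separating numbers form a residual subset of $\T$.
\item[3)] If $\alpha$ is separating, so is $\alpha^k$ for every $k\geq1$.
\end{itemize}
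\end{proposition}

\begin{proof}
1) If $|\alpha|\ne1$, choose $q\geq1$ with $|\alpha|^q\geq3$ or $|\alpha|^q\leq1/3$, and use only exponents divisible by $q$. In the difference of two distinct sums one term dominates, so the difference has modulus at least $\frac12\min(1,|\alpha|^n)$. If $\alpha$ is algebraic and not a root of unity, Kronecker's theorem gives an absolute value of $\mathbb{Q}(\alpha)$ with $|\alpha|_v>1$. The same argument for $|\cdot|_v$ yields $2^{\lfloor n/q\rfloor}$ distinct sums. By Liouville's inequality, their differences have modulus at least $\ee^{-Cn}$.

2) A sum is determined by the number of its exponents in each class modulo $q$. For each $N$, consider the $\alpha\in\T$ such that, for some $n\geq N$, fewer than $\ee^{\sqrt n}$ open discs of radius $\ee^{-n^2}$ cover $S_n(\alpha)$. They form an open set containing all roots of unity. No point in the intersection of these sets is separating.

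3) We have $S_{kn}(\alpha)=\sum_{i<k}\alpha^iS_n(\alpha^k)$. Hence a cover of $S_n(\alpha^k)$ by $N$ discs of radius $\eps$ gives a cover of $S_{kn}(\alpha)$ by $N^k$ discs of radius $C\eps$. Apply this to a maximal $\eps$-separated subset, with $\eps$ exponentially small.
\end{proof}

\subsection{Words and their trajectories}

Let $\phi$ be an automorphism of $G$ and $A=d\phi_e$. A \emph{letter} is an element $b\in G$, acting by $g\mapsto b\phi(g)$, and an \emph{alphabet} is a finite set of letters. A \emph{word} $w$ is a finite sequence of letters, applied in order. We write $w\cdot x$ for the last point of its trajectory from $x$. If $w$ has length $j$, then
\begin{equation}\label{right}
w\cdot(xz)=(w\cdot x)\,\phi^j(z).
\end{equation}
A trajectory for $\phi^{-1}$ with letters $b$, read backwards, is a trajectory for $\phi$ with letters $\phi(b^{-1})$.

Given a compact set $Q$ and $\eps>0$, compactness of $Q\times Q$ provides an alphabet that takes any point of $Q$ to within $\eps$ of any other in one step. We call such an alphabet a \emph{net}.

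Precision will be measured with the \emph{exponential gauge} $\lambda_n=\ee^n$ or the \emph{polynomial gauge} $\lambda_n=n$. Both satisfy $\lambda_n\geq n$, and $\lambda_{jn}\leq\lambda_n^j$ for $n\geq2$. A gauge is \emph{admissible} if there is $a\geq1$ such that
\[
\|A^j\|\leq\lambda_n^a\qquad\text{for } |j|\leq n,\ n\geq2 .
\]
In that case a word of length at most $n$ acts as a $\lambda_n^a$-bi-Lipschitz bijection of $G$. The exponential gauge is always admissible. The polynomial gauge is admissible when the spectrum of $A$ lies in $\T$.

\begin{definition}\label{quant}
The pair $(G,\phi)$ is \textbf{quantizable} for the gauge $(\lambda_n)$ if each neighborhood $V$ of $e$ contains a neighborhood $W$ of $e$ with the following property. For each $K>0$ there is an alphabet such that, for all large $n$ and all $x,y\in W$, some word $w$ of length $n$ has its trajectory from $x$ in $V$ and satisfies $\varrho(w\cdot x,y)\leq\lambda_n^{-K}$.
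\end{definition}

Only letters in $V\phi(V)^{-1}$ can occur in such a word. Therefore quantizability is a local property, which depends only on $(\g,A)$. Also, $W$ may be replaced by any smaller neighborhood.

We shall use one fact from Fourier analysis. The test function in its proof is of the kind used in linear programming bounds \cite{CE}.

\begin{lemma}\label{fourier}
There are $c,C>0$, depending only on $d$, with the following property. Let $\mu$ be a probability measure on the unit ball of $\R^d$, let $1\leq R\leq R'$, and suppose that $\int_{R\leq|\xi|\leq R'}|\hat\mu(\xi)|\,d\xi\leq c$. Then the support of $\mu$ is $C/R'$-dense in some ball of radius $cR^{-d-1}$.
\end{lemma}

\begin{proof}
Take $\psi_0\neq0$ with $\hat\psi_0$ smooth and supported in $\{|\xi|\leq1/2\}$. For large $C$, a positive multiple $\psi$ of $(C^2-|x|^2)|\psi_0(x)|^2$ has integral $1$. Moreover, $\hat\psi$ is supported in the unit ball. Let $H$ be the convolution of $\mu$ with $(R')^d\psi(R'x)$. Then $\int H=1$, and $H\leq0$ outside the $C/R'$-neighborhood of the support of $\mu$. This neighborhood lies in the ball of radius $C+1$, so some value $H(x_0)$ is at least the reciprocal of the volume of that ball. By Fourier inversion,
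\[
|H(x)-H(x_0)|=O\Big(R^{d+1}|x-x_0|+\int_{R\leq|\xi|\leq R'}|\hat\mu|\Big).
\]
Hence $H(x)>0$ for $|x-x_0|\leq cR^{-d-1}$ if $c$ is small.
\end{proof}

\section{Quantization near the identity}\label{s3}

In the first two subsections the gauge is admissible. We abbreviate $\lambda_n$ to $\lambda$ when $n$ is clear.

\subsection{General results}

We first show that it is enough to fill one very small ball, wherever it lies. An \emph{$(n,k)$-patch in $B_r$} is a set of words of length $n$ such that:
\begin{itemize}
\item their trajectories from $e$ stay in $B_r$;
\item one of them, the \emph{base word}, ends at a point $q$ such that each point of the closed ball of radius $\lambda_n^{-k}$ about $q$ is at distance less than $\lambda_n^{-1.7k}$ from the endpoint of one of these trajectories.
\end{itemize}
The next proof is a recursion on scales, in the spirit of the Solovay--Kitaev theorem.

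\begin{lemma}\label{boot}
Suppose that, for each small $r>0$ and each large $k$, some alphabet has an $(n,k)$-patch in $B_r$ for all large $n$. Then $(G,\phi)$ is quantizable.
\end{lemma}

\begin{proof}
Take $B_{2r}\subset V$ and $W=B_r$. Fix a large $k$, put $k_i=(3/2)^{i-1}k$, and take the union of the alphabets for $k_1,\dots,k_{10}$. We prove the following statement for all large $n$.
\begin{itemize}
\item[$(*_n)$] For $x,y\in B_r$, some trajectory of length $n$ from $x$ stays in the ball $B_{r_n}$, where $r_n=2r-n^{-1/2}$, and ends within $\lambda_n^{-2k}$ of $y$.
\end{itemize}
Choose $n_0$ large. Then add a net to the alphabet, fine enough that $(*_n)$ holds for $n_0\leq n<21n_0$. Let $N\geq21n_0$ and assume $(*_n)$ for $n=\lfloor N/21\rfloor$. Spend the first $N-21n$ steps inside $B_r$ using the net, and call the resulting point $x$ again.

Let $p_i$ be the base word of an $(n,k_i)$-patch and $q_i$ its endpoint. Use $(*_n)$ to choose words $w_0,\dots,w_{10}$ which go approximately from $x$ to $e$, from $q_i$ to $e$ for $1\leq i\leq9$, and from $q_{10}$ to $y$, respectively. Apply to $x$ the word
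\[
w_0\,p_1\,w_1\cdots p_{10}\,w_{10}.
\]
Its subwords are $D$-bi-Lipschitz, with $D=\lambda^{21a}$. Hence the final error is at most $11D\lambda^{-2k}\leq\lambda^{-k_1}/(2D)$.

We shall replace each $p_i$ by a word of the same patch that ends within $2\lambda^{-k_i}$ of $q_i$. Before and after these replacements, the mismatch at each of the twenty junctions is at most $2\lambda^{-k}$. So the true trajectory stays within $40D\lambda^{-k}\leq1/n$ of the trajectories of the individual pieces. As $r_n+1/n\leq r_N$, it stays in $B_{r_N}$.

Suppose that $p_1,\dots,p_{i-1}$ have been replaced and that the error is at most $\lambda^{-k_i}/(2D)$. Let $z$ be the true state before $p_i$, and let $w'$ be the part of the word after $p_i$. By (\ref{right}), the final state is $\Psi(p_i\cdot e)$, where $\Psi(g)=w'\cdot(g\phi^n(z))$. The previous paragraph gives $|\phi^n(z)|\leq1/n$, so $\Psi$ is a $2D$-bi-Lipschitz bijection. Thus $\Psi^{-1}(y)$ is within $\lambda^{-k_i}$ of $q_i$, and a word of the patch reduces the error to at most
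\[
2D\lambda^{-1.7k_i}\leq\lambda^{-k_{i+1}}/(2D).
\]
After ten replacements the error is at most $\lambda^{-k_{11}}\leq\lambda^{-44k}\leq\lambda_N^{-2k}$, since $N\leq22n$. This proves $(*_N)$. As $k$ is arbitrarily large, the lemma follows.
\end{proof}

Patches will come from perturbing the letters. Let $b_i:\R^p\to G$, $i\in I$, be finitely many smooth maps. For $w=(i_1,\dots,i_n)\in I^n$, let $g_1,\dots,g_n$ be the trajectory from $e$ with letters $b_{i_j}(t)$, and write $w(t)=g_n$. By (\ref{right}),
\[
w(t)^{-1}w(t+y)=\prod_{j=n}^{1}\phi^{n-j}\big(g_j^{-1}\,b_{i_j}(t+y)\,b_{i_j}(t)^{-1}g_j\big).
\]
Let $\beta_j$ be the derivative of $y\mapsto b_{i_j}(t+y)b_{i_j}(t)^{-1}$ at $0$, and put
\begin{equation}\label{Dw}
D_w=\sum_{j=1}^nA^{n-j}\Ad(g_j)^{-1}\beta_j:\ \R^p\longrightarrow\g .
\end{equation}
Suppose that $t$ and the $g_j$ remain in fixed bounded sets, that $n$ is large, and that $\lambda^{a+2}|y|$ is small. The logarithms of the factors in the product then have total norm at most $Cn\lambda^a|y|\leq\lambda^{a+2}|y|$. The Baker--Campbell--Hausdorff formula gives
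\begin{equation}\label{taylor}
\|D_w\|\leq\lambda^{a+2},\qquad w(t+y)=w(t)\exp\big(D_wy+O(\lambda^{2a+4}|y|^2)\big).
\end{equation}
In the same way, each point of the trajectory moves by at most $\lambda^{a+2}|y|$.

The next proof averages over the parameter, as in Kaufman's proof of the projection theorem \cite{Ka}.

\begin{lemma}\label{patch}
Suppose that there is $c_0>0$ with the following property. For each small $r>0$ and each $h>0$ there are a finite family $(b_i)$ as above and $\tau>0$ such that, for all large $n$ and all $|t|<\tau$, some random word $w\in I^n$ has its trajectory from $e$ in $B_r$ and satisfies
\begin{equation}\label{nonconc}
\mathbb{P}\big(|\xi\circ D_w-v|\leq\lambda^{-c_0}\big)\leq\lambda^{-h}
\quad\text{for all }\xi\in\g^*\text{ with }|\xi|=1\text{ and all }v\in(\R^p)^*.
\end{equation}
Then $(G,\phi)$ is quantizable.
\end{lemma}

\begin{proof}
Put $c_1=\max(c_0,a+2)$ and $c_2=(2c_1+2)(d+1)$. Given $k\geq10c_2$, take
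\[
h=3dk+4,\qquad\delta=\lambda^{c_2-k},\qquad R=\lambda^{2c_1+2},\qquad R'=1/\delta .
\]
Fix $|t|<\tau$. The ball $B_r$ is covered by $O(\delta^{-d})$ sets $q_0\exp\{X:|X|\leq\delta\}$. Condition $w$ on the event that $w(t)$ lies in the most probable of them. Now $w(t)=q_0\exp X_w$ with $|X_w|\leq\delta$, and (\ref{nonconc}) holds with right-hand side $C\delta^{-d}\lambda^{-h}$. For $|y|\leq\delta$, the trajectories with parameter $t+y$ stay in $B_{2r}$, and (\ref{taylor}) gives
\begin{equation}\label{lin}
w(t+y)=q_0\exp\big(X_w+D_wy+O(\lambda^{2c_1}\delta^2)\big).
\end{equation}

Let $\mu_y$ be the law of $(X_w+D_wy)/(\lambda^{c_1+1}\delta)$, which is supported in the unit ball. Choose $y$ at random, so that $y/\delta$ has a fixed smooth density $\chi$ supported in the unit ball of $\R^p$. If $w'$ is an independent copy of $w$, then
\[
\mathbb{E}_y|\hat\mu_y(\xi)|^2\leq\mathbb{E}_{w,w'}\big|\hat\chi\big(\lambda^{-c_1-1}\,\xi\circ(D_w-D_{w'})\big)\big| .
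\]
For $|\xi|\geq R$, the argument of $\hat\chi$ has norm at least $\lambda$ outside an event of probability $O(\delta^{-d}\lambda^{-h})$. Since $\hat\chi$ decays rapidly, the right-hand side is $O(\delta^{-d}\lambda^{-h})$. Consequently
\[
\mathbb{E}_y\int_{R\leq|\xi|\leq R'}|\hat\mu_y|\leq C\delta^{-3d/2}\lambda^{-h/2}\leq C\lambda^{-2}.
\]
Thus Lemma \ref{fourier} applies to $\mu_y$, except with probability $O(\lambda^{-2})$. When it applies, (\ref{lin}) shows that the points $w(t+y)$ are $O(\lambda^{2c_1}\delta^2)$-dense in a ball of radius $c\lambda^{c_1+1}\delta R^{-d-1}$. For large $n$, the first quantity is less than $\lambda^{-1.7k}$ and the second exceeds $2\lambda^{-k}$. Taking as base word one that ends nearest to the center, we obtain an $(n,k)$-patch in $B_{2r}$.

Let $E_n$ be the closed set of parameters whose alphabet has no such patch. We have shown that $\mathbb{P}_y(t+y\in E_n)\leq C\lambda_n^{-2}$ for all $|t|<\tau$. Integrating in $t$, we see that $E_n\cap\{|t|<\tau/2\}$ has measure $O(n^{-2})$. By the Borel--Cantelli lemma, some parameter lies in only finitely many $E_n$. Lemma \ref{boot} completes the proof.
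\end{proof}

\subsection{Extensions by abelian ideals}

We need the following condition on $A$.
\begin{itemize}
\item[(S)] There are $\kappa,\sigma>0$ such that, for each eigenvalue $\alpha$ of $A$ on $\g/\g'$ and all large $n$, there is a set $\mathcal{Q}_\alpha$ of at least $\lambda_n^\kappa$ polynomials of degree less than $\lfloor n/2\rfloor$, with coefficients in $\{0,1\}$, whose values at $\alpha$ are at mutual distances at least $\lambda_n^{-\sigma}$.
\end{itemize}
For the exponential gauge, (S) says that these eigenvalues are separating. For the polynomial gauge, (S) holds whenever they lie in $\T$. Indeed, a third of the powers $\alpha^i$, $i<\lfloor n/2\rfloor$, lie in one arc of length $2\pi/3$, and their successive partial sums are at mutual distances at least $1/2$.

\begin{lemma}\label{ext}
Let $G$ be simply connected and assume {\rm(S)}. Let $\z$ be an $A$-invariant abelian ideal with $[\g,\z]=0$ or $[\g,\z]=\z$, and let $Z$ be the corresponding closed normal subgroup. If $G/Z$ with the induced automorphism is quantizable, then so is $(G,\phi)$.
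\end{lemma}

\begin{proof}
We verify the hypothesis of Lemma \ref{patch} with
\[
c_3=d(\sigma+a+1)+1,\qquad c_4=c_3+a+3,\qquad c_5=c_4+2a+2,\qquad c_0=c_5+a+2 .
\]
Given $r$ and $h$, fix an integer $J\geq h/\min(\kappa,1)$.

\emph{The letters.} Let $\pi:G\to G/Z$ be the projection, and give $G/Z$ the quotient metric. Apply Definition \ref{quant} in $G/Z$ to the neighborhood $\pi(B_{r/4})$ and to $K=3J(c_0+a)$. We obtain a neighborhood, which we take of the form $\pi(B_{2r'})$, and an alphabet $\bar F$.

By compactness there is a finite set $F_0\subset G$ with the following property: if $|g|\leq r$ and $\bar b\in\bar F$ takes $\pi(g)$ into $\pi(\overline{B_{r/4}})$, then some $b\in F_0$ with $\pi(b)=\bar b$ takes $g$ into $B_{r/2}$. We add to $F_0$ the letter $e$ and a net taking $B_r$ into $B_{r/2}$.

The parameter $t$ consists of vectors $Y_j\in\g$ and $X_{j\alpha}\in\g$, where $1\leq j\leq J$ and $\alpha$ runs over the eigenvalues on $\g/\g'$. The letters are
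\[
b,\qquad\exp(Y_j)\,b,\qquad\exp\Big(\sum_{j,\alpha}a_{j\alpha}X_{j\alpha}\Big)b,
\qquad\text{where } b\in F_0,\ a_{j\alpha}\in\{0,1\}.
\]

\emph{The random word.} Choose independently points $p_1,\dots,p_J$, uniform in $B_{r'}$ for Haar measure, and polynomials $P_{j\alpha}$, uniform in $\mathcal{Q}_\alpha$. The word has three parts.
\begin{itemize}
\item[1)] It starts with as many letters $e$ as are needed to make its length $n$.
\item[2)] Next come $J$ blocks of length $l=\lfloor n/(2J)\rfloor$. In the $j$-th block we lift a trajectory of $G/Z$, using $F_0$, so as to arrive at a point $\gamma_j\in B_{r/2}$ with $\pi(\gamma_j)$ within $\lambda^{-c_0-a}$ of $\pi(p_j)$. This is possible because $\lambda_n\leq\lambda_l^{3J}$. We then replace the last letter $b$ of the block by $\exp(Y_j)b$.
\item[3)] The last part has length $\lfloor n/2\rfloor$. At step $n-i$ we use a letter of the third kind, in which $b$ takes the current state into $B_{r/2}$ and $a_{j\alpha}$ is the coefficient of degree $i$ of $P_{j\alpha}$.
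\end{itemize}
Whenever there is a choice, we take the first possibility in a fixed order. If $\tau$ is small and $n$ is large, then $\exp(Y_j)\gamma_j$ projects into $\pi(B_{2r'})$, so that the next block can start, and the whole trajectory stays in $B_r$.

Fix $\xi$ and $v$, and let $\mathcal{E}$ be the event in (\ref{nonconc}).

\emph{Case 1: $|\xi|_{\g'}|\leq\lambda^{-c_4}$.} Let $\xi_0$ be the orthogonal projection of $\xi$ onto the annihilator of $\g'$. By (\ref{taylor}), $|(\xi-\xi_0)\circ D_w|\leq\lambda^{-c_3-1}$. Modulo $\g'$, both $\Ad(g)$ and the trivialized derivative of $\exp$ are the identity. So, by (\ref{Dw}), the $X_{j\alpha}$-component of $\xi_0\circ D_w$ is $\xi_0\circ P_{j\alpha}(A)$.

For some $\alpha$, the component of $\xi_0$ in the generalized $\alpha$-eigenspace of the transpose of $A$ on $(\g/\g')^*\otimes\C$ has norm at least $c$. Let $P\neq P'$ belong to $\mathcal{Q}_\alpha$. On that eigenspace, the transpose of $(P-P')(A)$ has norm at most $\lambda^{a+1}$ and eigenvalues of modulus at least $\lambda^{-\sigma}$. Its least singular value is therefore at least $\lambda^{-d(\sigma+a+1)}$. Hence $|\xi_0\circ(P-P')(A)|\geq\lambda^{-c_3}$. It follows that $\mathcal{E}$ is compatible with at most one choice of $P_{1\alpha},\dots,P_{J\alpha}$, and $\mathbb{P}(\mathcal{E})\leq\lambda^{-\kappa J}\leq\lambda^{-h}$.

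\emph{Case 2: $|\xi|_{\g'}|>\lambda^{-c_4}$.} The vector $Y_j$ occurs in $w$ exactly once, at a fixed time $n_j$. The corresponding component of $D_w$ is $A^{n-n_j}\Ad(\gamma_j)^{-1}L_j$, where $L_j$ is the left-trivialized derivative of $\exp$ at $Y_j$. The map $L_j$ is not random, and $\|L_j^{-1}\|\leq2$ for small $\tau$. Thus $\mathcal{E}$ implies
\begin{equation}\label{slot}
|\xi\circ A^{n-n_j}\Ad(\gamma_j)^{-1}-v_j|\leq2\lambda^{-c_0}\qquad(1\leq j\leq J)
\end{equation}
for some non-random $v_j$. Define a $G$-module $\m$, a functional $\xi'\in\m^*$ and a number $\theta$ as follows.
\begin{itemize}
\item[(i)] If $[\g,\z]=0$, let $\m=\g$, $\xi'=\xi$ and $\theta=\lambda^{-c_4}$.
\item[(ii)] If $[\g,\z]=\z$ and $|\xi|_\z|\geq\lambda^{-c_5}$, let $\m=\z$, $\xi'=\xi|_\z$ and $\theta=\lambda^{-c_5}$.
\item[(iii)] Otherwise let $\m=\g/\z$, let $\xi'$ be the orthogonal projection of $\xi$ onto the annihilator of $\z$, and let $\theta=\lambda^{-c_4}$.
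\end{itemize}
In each case $Z$ acts trivially on $\m$, and $\xi'$ has norm at least $\theta/2$ on $[\g,\m]$. Therefore $\xi_j=\xi'\circ A^{n-n_j}$ has norm at most $\lambda^a$, and norm at least $\theta\lambda^{-a}/2$ on $[\g,\m]$.

We now pass from $\xi$ to $\xi'$ in (\ref{slot}). This introduces an error only in case (iii), where it is $O(\lambda^{a-c_5})$. Since $Z$ acts trivially, we may then replace $\gamma_j$ by $p_j$, with an error $O(\lambda^{-c_0})$. So $\mathcal{E}$ implies
\begin{equation}\label{slot2}
|\xi_j\circ\Ad(p_j)^{-1}-v_j'|\leq C\theta\lambda^{-a-2}\qquad(1\leq j\leq J)
\end{equation}
for some non-random $v'_j\in\m^*$.

Some vector $X$ of a fixed basis of $\g$ satisfies $|\xi_j\circ\ad X|\geq c\theta\lambda^{-a}$. For $p$ in a bounded set and $s,s'$ in a fixed small interval about $0$, we have
\[
\big|\xi_j\circ\big(\Ad(p\exp sX)^{-1}-\Ad(p\exp s'X)^{-1}\big)\big|
=\Big|\xi_j\circ\ad X\int_{s'}^{s}\ee^{-u\ad X}du\;\Ad(p)^{-1}\Big|\geq c|s-s'|\theta\lambda^{-a}.
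\]
So the solutions of the $j$-th inequality in (\ref{slot2}) meet each curve $s\mapsto p\exp sX$ in a parameter set of length $O(\lambda^{-2})$. By Fubini's theorem, this inequality has probability $O(\lambda^{-2})$, which is at most $\lambda^{-1}$ for large $n$. The $p_j$ are independent, hence $\mathbb{P}(\mathcal{E})\leq\lambda^{-J}\leq\lambda^{-h}$.
\end{proof}

\subsection{Semisimple Lie groups}

We rely on the following result of Boutonnet, Ioana and Salehi Golsefidy.

\begin{theorem}\label{bisg}{\rm\cite[Theorem B]{BISG}}
Let $G$ be a connected simple Lie group and $\Gamma$ a dense subgroup such that the matrices of $\Ad(\Gamma)$ have algebraic entries in some basis of $\g$. Let $B\subset G$ be measurable with compact closure, and let $O$ be a neighborhood of $e$. Then there are a finite set $T\subset\Gamma\cap O$ and a finite-dimensional subspace of $L^2(B)$ such that $\mu=\frac1{2|T|}\sum_{g\in T}(\delta_g+\delta_{g^{-1}})$ satisfies $\|\mu*f\|_2\leq\frac12\|f\|_2$ for all $f\in L^2(B)$ orthogonal to that subspace.
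\end{theorem}

Such a subgroup $\Gamma$ exists in every adjoint simple group. Indeed, $\g$ has a basis with rational structure constants \cite{Bo}, and the rational points are dense in the adjoint group by real approximation.

\begin{lemma}\label{semi}
If $G$ is semisimple, then $(G,\phi)$ is quantizable for the exponential gauge, and hence for the polynomial gauge.
\end{lemma}

\begin{proof}
We may assume that $G$ is adjoint, and hence a product of simple groups. Its Haar measure is bi-invariant and $\phi$-invariant. Take $B_{3r}\subset V$, $W=B_r$ and $\Omega=B_{2r}$. Let $\rho$ be a product of continuous, compactly supported probability densities on the simple factors, equal to a constant $\rho_0>0$ on $\Omega\phi(\Omega)^{-1}$.

We claim that there are finitely supported probability measures $\nu$, carried by a fixed compact set, which converge to $\rho$ both weakly and in the norm of convolution operators $L^2(\phi\Omega)\to L^2(G)$. By taking tensor products, it suffices to prove this for a simple group, with any bounded open set $B$ in place of $\phi\Omega$.

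Fix $\eta>0$. Apply Theorem \ref{bisg} several times, enlarging $B$ each time, and convolve the resulting measures. This gives a measure $\mu$ whose convolution operator on $L^2(B)$ is within $\eta$ of an operator of finite rank. We may take its support so close to $e$ that $\|\rho*\mu-\rho\|_1\leq\eta$. Let $\nu_j\to\rho$ weakly, with finite supports inside that of $\rho$. The corresponding convolution operators converge strongly, hence uniformly on finite-dimensional subspaces. For large $j$, the operator defined by $\nu_j*\mu-\rho$ thus has norm at most $4\eta$ on $L^2(B)$. This proves the claim.

By weak convergence and equicontinuity, there is $c_*>0$ such that the approximating measures eventually satisfy
\[
\nu\{b:b\phi(x)\in\Omega\}\geq c_*\quad\text{and}\quad\nu\{b:x\in b\phi(\Omega)\}\geq c_*\qquad\text{for all }x\in\Omega .
\]
Given $\eta<c_*/2$, choose such a $\nu$ within $\eta$ of $\rho$ in operator norm, and use its support as the alphabet. For open sets $X,Y\subset\Omega$, the quantity $I(X,Y)=\sum_b\nu(b)\vol(b\phi(X)\cap Y)$ satisfies
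\begin{equation}\label{mix}
|I(X,Y)-\rho_0\vol X\vol Y|\leq\eta\sqrt{\vol X\vol Y}.
\end{equation}
If $Y$ is the set of points of $\Omega$ reached from $X$ in one step, then $I(X,Y)\geq c_*\vol X$. Therefore
\[
\vol Y\geq\min\Big\{\frac{c_*}{2\rho_0},\ \Big(\frac{c_*}{2\eta}\Big)^2\vol X\Big\}.
\]
The same bound holds for backward steps. By (\ref{mix}), any two open subsets of $\Omega$ of volume at least $c_*/(2\rho_0)$ are joined in one step.

Given $K$ and $x,y\in W$, consider the balls of radius $\ee^{-(K+a+1)n}$ about $x$ and $y$. If $\eta$ is small in terms of $K$ and $n$ is large, their forward and backward images, respectively, reach volume $c_*/(2\rho_0)$ within $n/3$ steps and stay above it. So a trajectory of length $n$ in $\Omega$ joins the two balls. The same word applied to $x$ stays in $B_{3r}$ and ends within $\ee^{-Kn}$ of $y$.
\end{proof}

\subsection{Arbitrary Lie groups}

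\begin{proposition}\label{local}
If the eigenvalues of $A$ on $\g/\g'$ are separating, then $(G,\phi)$ is quantizable for the exponential gauge. If the spectrum of $A$ lies in $\T$, then $(G,\phi)$ is quantizable for the polynomial gauge.
\end{proposition}

\begin{proof}
In both cases the gauge is admissible, (S) holds, and the hypothesis passes to quotients by $A$-invariant ideals. We assume $G$ simply connected and use induction on $d$, the case $d=0$ being trivial. If $\g$ is semisimple, Lemma \ref{semi} applies. Otherwise, the last nonzero term of the derived series of the radical is an $A$-invariant abelian ideal. Let $\z$ be minimal among nonzero ideals of this kind. Then $[\g,\z]$ is $0$ or $\z$, and Lemma \ref{ext} applies.
\end{proof}

The spectral assumption in the second statement can be removed by means of the subgroups $G^+$, $G^0$ and $G^-$ used in \cite{ACCS}. These are the connected subgroups corresponding to the eigenvalues of $A$ of modulus greater than, equal to and less than $1$. We give them their own Lie group topologies and distances. Recall that $G^0$ normalizes $G^+$ and $G^-$.

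\begin{proposition}\label{poly}
Every pair $(G,\phi)$ is quantizable for the polynomial gauge.
\end{proposition}

\begin{proof}
By Propositions \ref{sep} and \ref{local}, the pairs $(G^0,\phi)$ and $(G^0,\phi^{-1})$ are quantizable for the polynomial gauge, while $(G^+,\phi)$ and $(G^-,\phi^{-1})$ are quantizable for the exponential gauge. Take a bounded neighborhood $V_1$ of $e$ with $V_1^4\subset V$. For $*=+,0,-$, choose a bounded neighborhood $V^*\subset V_1$ of $e$ in $G^*$, so that $\phi^j(V^-)$ and $\phi^{-j}(V^+)$ lie in $V_1$ for all $j\geq0$. Let $W^*\subset V^*$ be given by Definition \ref{quant}, and put $W=W^+W^0W^-\cap W^-W^0W^+$. Let $K$ be large, and write $x,y\in W$ as $x=x^+x^0x^-$ and $y=y^-y^0y^+$.

A letter $b^+b^0$, with $b^*\in G^*$, takes the point $g^+g^0g^-$ to
\[
\big(b^+\,b^0\phi(g^+)(b^0)^{-1}\big)\,\big(b^0\phi(g^0)\big)\,\phi(g^-).
\]
Starting from $x$, use the letters $b^0$ for $n$ steps to bring the middle factor within $n^{-K}$ of $e$. Meanwhile, choose $b^+$ from a fixed net in $G^+$ to keep the first factor in $W^+$. Then use letters of $G^+$ alone for $n$ steps, to bring the first factor within $\ee^{-Kn}$ of $z=\phi^{-2n}(y^+)$. This point lies in $W^+$ for large $n$. The trajectory stays in $V_1^3$ and ends at
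\[
p=z\,\eta^+\eta^0\eta^-,\qquad|\eta^+|\leq\ee^{-Kn},\quad|\eta^0|\leq n^{C-K},\quad\eta^-=\phi^{2n}(x^-),
\]
where $\eta^*\in G^*$ and $C$ does not depend on $K$.

The same construction for $\phi^{-1}$, with target $e$ in $G^-$, leads from $y$ to a point $q=\zeta^-\zeta^0z$, where $\zeta^*\in G^*$, $|\zeta^-|\leq\ee^{-Kn}$ and $|\zeta^0|\leq n^{C-K}$. Reversing it, we get a word of length $2n$ that takes $q$ to $y$ inside $V_1^3$. Apply this word to $p$ instead. By (\ref{right}), the state at time $j\leq2n$ is multiplied on the right by
\[
\phi^j(q^{-1}p)=\phi^j(z)^{-1}\,\phi^j(\zeta^-\zeta^0)^{-1}\,\phi^j(z)\,\phi^j(\eta^+\eta^0\eta^-).
\]
Here $\phi^j(z)\in V_1$. The points $\phi^j(\zeta^0)$ and $\phi^j(\eta^0)$ are within $n^{C-K}$ of $e$, and $\phi^j(\zeta^-)$, $\phi^j(\eta^+)$, $\phi^j(\eta^-)$ are exponentially close to $e$. Hence the trajectory stays in $V$ and ends within $O(n^{C-K})$ of $y$. It has length $4n$, and other lengths are obtained by beginning with at most three steps of a net inside $W$. As $K$ is arbitrary, the result follows.
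\end{proof}

\section{Controllability with finitely many control values}\label{s4}

We return to the system (\ref{sys}). All lower bounds come from the next lemma.

\begin{lemma}\label{lower}
Suppose that a finite set $F\subset U$ steers a compact neighborhood of $e$ in time $T(\eps)$. Let $\alpha$ be an eigenvalue of $df_0$ on $\g/\g'$. Then there is $c>0$ such that, for small $\eps$ and $n\geq\max(T(\eps),1)$, the set $S_n(\alpha)$ contains at least $\eps^{-c}$ points at mutual distances at least $\eps$.
\end{lemma}

\begin{proof}
Add $0$ to $F$. By waiting at $e$, we may give length exactly $n$ to all trajectories from $e$ under consideration. Let $\tilde G$ be the universal cover, with the lifted automorphism $\tilde f_0$. Choose a compact set $\tilde Q\subset\tilde G$ that contains the unit ball and whose projection contains $Q'$.

For $y$ in a small fixed ball about the identity of $\tilde G$, take a trajectory in $Q'$ from $e$ to within $\eps$ of the projection of $y$. Lift its states to points $g_j\in\tilde Q$, with $g_0=e$ and $g_n$ within $\eps$ of $y$. The elements $g_{j+1}\tilde f_0(g_j)^{-1}$ lie in a fixed compact set and project into a fixed finite set. Hence they belong to a fixed finite set $\tilde F$.

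An eigenvector of the transpose of $df_0$ on $(\g/\g')^*\otimes\C$ integrates to a nonzero homomorphism $\psi:\tilde G\to\C$ with $\psi\circ\tilde f_0=\alpha\psi$. Thus
\[
\psi(g_n)\in\sum_{b\in\tilde F}\psi(b)\,S_n(\alpha),
\]
and this sumset is $C\eps$-dense in a fixed segment. If a maximal $\eps$-separated subset of $S_n(\alpha)$ has $N$ points, the segment is covered by $N^{|\tilde F|}$ discs of radius $C\eps$. So $N^{|\tilde F|}\geq c/\eps$, which gives the result.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Consider the system (\ref{sys}) on a connected Lie group $G$. Assume that $\RR$ and $\CC$ are open, and let $Q\subset\RR\cap\CC$ be a compact neighborhood of $e$.
\begin{itemize}
\item[1)] For each $\eta>0$, some finite subset of $U$ steers $Q$ in time $O(\eps^{-\eta})$.
\item[2)] Some finite subset of $U$ steers $Q$ in time $O(\log(1/\eps))$ if, and only if, every eigenvalue of $df_0$ on $\g/[\g,\g]$ is separating.
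\item[3)] If one of these eigenvalues is a root of unity and a finite set steers $Q$ in time $T(\eps)$, then $T(\eps)\geq\eps^{-c}$ for some $c>0$ and all small $\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
If $T(\eps)\leq C\log(1/\eps)$, then Lemma \ref{lower} with $\eps=\ee^{-n/C}$ shows that the eigenvalues on $\g/\g'$ are separating. Item 3 follows from the same lemma and the bound $|S_n(\alpha)|\leq(n+1)^q$ for $\alpha^q=1$.

We turn to the upper bounds. The compact sets $\RR_j$ cover the open set $\RR\cap\CC$. By Baire's theorem, one of them contains a neighborhood of a point of $\CC$. Steering this point to $e$, we find $k$ with $e\in\operatorname{int}\RR_k$.

Put $\phi=f_0^k$, and choose a bounded neighborhood $V$ of $e$ with $V\phi(V)^{-1}\subset\RR_k$. By Proposition \ref{poly}, $(G,\phi)$ is quantizable for the polynomial gauge. Under the hypothesis of item 2, it is quantizable for the exponential gauge, by Propositions \ref{sep} and \ref{local}. Take $K=1/\eta$ in the first case and $K=1$ in the second. Each letter that is used lies in $\RR_k$, so its action is that of a control of length $k$. Therefore finitely many control values join the points of an open neighborhood $W$ of $e$ in the required time, along bounded trajectories.

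Since $Q\subset\CC$, each point of $Q$ has a neighborhood that a single control takes into $W$. Since $Q\subset\RR$, each point of $Q$ has a neighborhood inside the image of $W$ under a single control. Finitely many such controls suffice by compactness, and they act by Lipschitz maps. We add their values to the finite set. This costs a bounded number of steps and a bounded factor in the precision.
\end{proof}

Proposition \ref{sep} now gives a spectral criterion.

\begin{corollary}\label{alg}
In the setting of Theorem \ref{main}, suppose that the eigenvalues of $df_0$ on $\g/[\g,\g]$ that lie on the unit circle are algebraic. Then some finite set steers $Q$ in time $O(\log(1/\eps))$ if, and only if, none of them is a root of unity. In particular, such a set exists whenever $\g=[\g,\g]$.
\end{corollary}

In the situation studied in \cite{ACCS}, the finite set need not depend on $Q$.

\begin{corollary}\label{solv}
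Let $G$ be solvable, and assume that $\RR$ and $\CC$ are open.
\begin{itemize}
\item[1)] If $G$ is not nilpotent, then $df_0$ has a root of unity as an eigenvalue on $\g/[\g,\g]$, so item 3 of Theorem \ref{main} applies.
\item[2)] If the spectrum of $df_0$ lies in $\T$, then the finite sets in items 1 and 2 of Theorem \ref{main} can be chosen to steer every compact subset of $G$. Only the implied constants and the set $Q'$ depend on the subset.
\end{itemize}
\end{corollary}

\begin{proof}
1) The nilradical $\mathfrak n$ contains $\g'$ and the image of every derivation. As $\operatorname{Aut}(\g)$ has finitely many components, a power of $df_0$ acts trivially on $\g/\mathfrak n\neq0$.

2) Keep $\phi$, $k$ and $W$ from the previous proof. We first show that every point can be reached from $e$ with letters in any given neighborhood $O$ of $e$. This is a form of the controllability theorem of \cite{ACCS}. We may assume $G$ simply connected.

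If $G$ is a vector group and $O$ is a ball, the reachable sets are convex and increasing. Their support functions are proportional to $\sum_{j<n}|\xi\circ A^j|$, which tends to infinity for $\xi\neq0$. So their union is $G$. In general, let $Z$ be the last nontrivial term of the derived series, which is a closed vector subgroup. Given $y$, induction provides a word $w$ over $O$ with $w\cdot e\in yZ$. By (\ref{right}), $w\cdot z=y$ for some $z\in Z$, and $z$ can be reached from $e$ with letters in $O\cap Z$. This proves the assertion.

Applying it to $\phi^{-1}$ and reversing time, we see that every $x$ is taken to $e$ by a trajectory $g_{j+1}=b_j\phi(g_j)$ with $b_j\in W$. Let $P\subset\RR_k$ be the closure of $W\phi(W)^{-1}$. Choose a finite set $F_1\subset P$ such that each $p\in P$ satisfies $bp^{-1}\in W$ for some $b\in F_1$. If $h_j\in W$, then
\[
b\,\phi(h_jg_j)=b\,\big(b_j\phi(h_j)^{-1}\big)^{-1}g_{j+1}\in Wg_{j+1}
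\]
for a suitable $b\in F_1$. Hence words over $F_1$ take every point into $W$. The same argument in reversed time gives a finite set $F_2\subset P$ with which every point is reached from some point of $W$. The last paragraph of the proof of Theorem \ref{main} can now be carried out, for any compact set, with the control values that realize $F_1\cup F_2$.
\end{proof}

\section{Generic eigenvalues on the unit circle}\label{s5}

Proposition \ref{sep} leaves open the transcendental points of $\T$, and shows that many of them are not separating. We prove here that the exceptions have measure zero. Let $\mathcal{P}_n$ be the set of nonzero polynomials of degree less than $n$ with coefficients in $\{-1,0,1\}$. A union bound over $\mathcal{P}_n$ is not enough, because a polynomial with a cluster of roots is small on a long arc. We show instead that if large clusters occurred near many points, sums of the corresponding polynomials would produce too many integer polynomials of small height.

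We use three classical facts about $P\in\mathcal{P}_n$ with $P(0)\ne0$.
\begin{itemize}
\item (Erd\H{o}s and Tur\'an \cite{ET}) The number of roots with argument in an interval of length $\vartheta$ is at most $n\vartheta/(2\pi)+16\sqrt{n\log n}$.
\item (Landau) The Mahler measure of $P$, that is, the product of $\max(1,|z|)$ over its roots, is at most $\sqrt n$.
\item (Dobrowolski \cite{Do}) Each non-cyclotomic irreducible factor of $P$ has Mahler measure at least $\exp(c(\log n)^{-3})$. Consequently, its multiplicity is $O((\log n)^4)$.
\end{itemize}

\begin{theorem}\label{dioph}
There is an absolute constant $C_0$ such that, for almost every $\alpha\in\T$ and all $n\geq n_0(\alpha)$,
\[
|P(\alpha)|\geq\ee^{-C_0n}\qquad\text{for all }P\in\mathcal{P}_n .
\]
In particular, almost every point of $\T$ is separating.
\end{theorem}

\begin{proof}
It suffices to consider monic $P$ with $P(0)\neq0$. Let $n$ be large and $L=\log n$. We write $X\lessapprox Y$ if $X\leq Y\exp(L^C)$ with $C$ absolute, and $|E|$ for the normalized measure of $E\subset\T$.

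Discard the points within $n^{-6}$ of a root of unity of order at most $2n^2$, and the points within $\ee^{-2n}$ of a root of a member of $\mathcal{P}_n$. They have measure $O(n^{-2})$. Note that every root of unity of degree less than $n$ has order at most $2n^2$. Let $E_n$ be the set of remaining $\alpha$ for which some $P_\alpha\in\mathcal{P}_n$ satisfies $|P_\alpha(\alpha)|<\ee^{-C_0n}$. We take $P_\alpha$ to be the first such polynomial in a fixed order. By the Borel--Cantelli lemma, it is enough to prove $|E_n|\leq n^{-2}$. Suppose that this fails.

\emph{Step 1: distant roots.} For $\alpha\in E_n$, let $N(s)$ count the roots of $P_\alpha$ within $\ee^{-s}$ of $\alpha$, with multiplicity. Then $-\log|P_\alpha(\alpha)|\leq\int_0^\infty N(s)\,ds$. The Erd\H{o}s--Tur\'an inequality gives $N(s)=O(n\ee^{-s}+\sqrt{nL})$, so the range $s\leq L^2$ contributes $O(n)$.

For $L^2\leq s\leq n$, the roots counted are not roots of unity, so they have multiplicity $O(L^4)$. Suppose that $m$ of them are distinct. Following Mahler \cite{Ma}, consider the Vandermonde determinant of all the distinct roots of $P_\alpha$. Its square is a nonzero integer. Replace the rows of our $m$ roots by their divided differences of orders $i=0,\dots,m-1$, whose entries have modulus at most $2n^i$. Hadamard's inequality and Landau's bound give
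\[
1\leq(2n\ee^{-s})^{m(m-1)/2}(2n)^n .
\]
So $m=O(\sqrt{nL/s})$ and $N(s)\leq L^5\sqrt{n/s}$. With $s_*=\lceil n/L^{10}\rceil$, we obtain $\int_0^{s_*}N=O(n)$ and $N(s_*)\leq L^{10}$.

List the roots $z_1,z_2,\dots$ by increasing distance from $\alpha$, and put $t_j=\max(s_*,\lceil-\log|\alpha-z_j|\rceil)$, with $t_j=s_*$ beyond the degree. Then $2n\geq t_1\geq t_2\geq\cdots$, we have $t_j=s_*$ for $j>L^{10}$, and
\begin{equation}\label{total}
C_0n<-\log|P_\alpha(\alpha)|\leq O(n)+\sum_{m\geq1}m(t_m-t_{m+1}).
\end{equation}
The sequence $(t_j)$ and the integer $v_\infty=\lceil-\log|P_\alpha(\alpha)|\rceil\leq2n^2$ take $\lessapprox1$ values. Hence they are constant on a set $E\subset E_n$ with $|E|\gtrapprox1$. For these constant values we shall prove that
\begin{equation}\label{goal}
t_M-t_{2M}=O(nM^{-2}\log M)\qquad\text{for }M=4,8,16,\dots
\end{equation}
Together with $t_1\leq 2n$, this makes the right-hand side of (\ref{total}) $O(n)$, which is a contradiction for large $C_0$.

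\emph{Step 2: levels.} We may assume $M\leq L^{10}$. Put
\[
\Delta=n/M^3,\qquad\sigma=4\Delta/M,\qquad k=M/4,\qquad v(s)=v_\infty-\sum_j\max(t_j-s,0).
\]
Note that $\Delta\geq n/L^{30}$ exceeds every fixed power of $L$. A \emph{level of order} $m$, where $M\leq m<2M$, is a multiple of $\sigma$ in $[t_{m+1}+3\Delta,\,t_m-3\Delta]$. The total number $\ell$ of levels satisfies
\begin{equation}\label{levels}
\ell\leq M^4,\qquad t_M-t_{2M}\leq\ell\sigma+7M\Delta .
\end{equation}
In particular, we may assume $\ell\geq1$.

Let $s$ be a level of order $m$ and let $\alpha\in E$. The first $m$ roots of $P_\alpha$ are within $\ee^{1-s-3\Delta}$ of $\alpha$, and the others are at distance at least $\ee^{3\Delta-s}$. Put $\gamma=\prod_{j>m}(\alpha-z_j)$. Then $|\gamma|=\ee^{ms-v(s)+O(m)}$, and for $|z-\alpha|\leq2\ee^{-s}$ we have
\begin{equation}\label{shape}
|P_\alpha(z)-\gamma(z-\alpha)^m|\lessapprox\ee^{-v(s)-3\Delta},\qquad|P_\alpha(z)|\lessapprox\ee^{-v(s)} .
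\end{equation}

For each level $s$, divide $\T$ into equal arcs of length between $\ee^{-s}/2$ and $\ee^{-s}$. The arcs, of all levels, in which $E$ has density less than $\rho=|E|/(2\ell)$ contain at most half of $E$. Choose a point $\beta$ outside all of them. At each level $s$, cut the arc containing $\beta$ into $\lceil100M/\rho\rceil$ equal pieces. In at least $50M$ pieces, $E$ has density at least $\rho/2$. Select $k$ of these, no two adjacent, and none equal or adjacent to the piece containing $\beta$. Since $\rho\gtrapprox1$, the selected pieces are at distance $\gtrapprox\ee^{-s}$ from each other and from $\beta$. In each of them, mark $\lceil\ee^{\Delta/2}\rceil$ points of $E$ at mutual distances at least $\ee^{-s-\Delta}$.

\emph{Step 3: distinct sums.} Choose one marked point $\alpha$ in each of the $k\ell$ selected pieces, and add up the polynomials $P_\alpha$. We claim that different choices give different sums. The argument is a form of Prony's method.

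Let $s$ be the smallest level at which two choices differ, and let $m$ be its order. Denote the points chosen at this level by $\alpha_1,\dots,\alpha_k$ and $\alpha'_1,\dots,\alpha'_k$, where $\alpha_i$ and $\alpha_i'$ lie in the same piece and $\alpha_1\neq\alpha_1'$. On these points, the function $\omega(\alpha)=\ee^{-s}/(\beta-\alpha)$ satisfies
\[
1\leq|\omega(\alpha)|\lessapprox1,\qquad|\omega(\alpha)-\omega(\alpha')|\geq\ee^s|\alpha-\alpha'| .
\]
Let $q(X)=\sum_{i<2k}q_iX^i$ be the monic polynomial with roots $\omega(\alpha_2),\dots,\omega(\alpha_k),\omega(\alpha_1'),\dots,\omega(\alpha'_k)$. Then $|q_i|\lessapprox1$ and $|q(\omega(\alpha_1))|\gtrapprox\ee^{-\Delta}$. The linear functional
\[
\Lambda(P)=\sum_{i<2k}q_i\binom mi^{-1}\ee^{-is}\,\frac{P^{(i)}(\beta)}{i!}
\]
satisfies $\Lambda((z-\alpha)^m)=(\beta-\alpha)^mq(\omega(\alpha))$. By (\ref{shape}) and Cauchy's estimates on the disc $|z-\beta|\leq\ee^{-s}$,
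\[
|\Lambda(P_{\alpha_1})|\gtrapprox\ee^{-v(s)-\Delta},
\]
while the other $2k-1$ points of level $s$ have $|\Lambda(P_\alpha)|\lessapprox\ee^{-v(s)-3\Delta}$.

Now let $\alpha$ be chosen at a level $s'\geq s+\sigma$. Since $s'\leq t_M$, we have $v(s')-v(s)\geq M(s'-s)$. Cauchy's estimates on the disc $|z-\beta|\leq\ee^{-s'}$ give
\[
|\Lambda(P_\alpha)|\lessapprox\ee^{-v(s')+2k(s'-s)}\leq\ee^{-v(s)-M\sigma/2}=\ee^{-v(s)-2\Delta}.
\]
The levels smaller than $s$ contribute equally to both sums. So $\Lambda$ does not vanish on the difference of the sums, and the claim follows.

\emph{Step 4: counting.} The sums have degree less than $n$ and integer coefficients of modulus at most $k\ell\leq M^5$. Therefore $\ee^{k\ell\Delta/2}\leq(2M^5+1)^n$, which gives $\ell\sigma=O(nM^{-2}\log M)$. By (\ref{levels}), this proves (\ref{goal}) and the asserted lower bound.

Finally, the lower bound shows that the $2^n$ sums forming $S_n(\alpha)$ are at mutual distances at least $\ee^{-C_0n}$. Hence $\alpha$ is separating.
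\end{proof}

\begin{example}
Consider $(\Sigma_d)$ with $A$ invertible and $(A,B)$ satisfying the Kalman rank condition, so that $\RR$ and $\CC$ are open. Let $Q\subset\RR\cap\CC$ be a compact neighborhood of $0$. If $A$ has algebraic entries, Corollary \ref{alg} shows that some finite set steers $Q$ in logarithmic time exactly when no eigenvalue of $A$ is a root of unity.
\end{example}

\begin{example}
Write the Heisenberg group as $\C\times\R$, with the product
\[
(z,t)(z',t')=\big(z+z',\ t+t'+\operatorname{Im}(\bar zz')\big).
\]
Let $f_0(z,t)=(\alpha z,t)$ with $\alpha\in\T$, and take any system with this drift for which $\RR$ and $\CC$ are open. For instance, let $f_u(e)=u$ with $U$ a closed ball about $0$ in $\R^3$. The eigenvalues on $\g/[\g,\g]$ are $\alpha$ and $\bar\alpha$. For $\alpha=(3+4i)/5$, and for almost every $\alpha$, Corollary \ref{solv} gives one finite set that steers every compact set in logarithmic time. The eigenvalue $1$ on the center causes no loss. By contrast, the Heisenberg example of \cite{ACCS}, like the systems on the affine group considered there, has the eigenvalue $1$ on $\g/[\g,\g]$. By Lemma \ref{lower}, every finite set that steers a neighborhood of $e$ for one of those systems needs a positive power of $1/\eps$ steps.
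\end{example}

\begin{thebibliography}{99}

\bibitem{ACCS} V. Ayala, T. M. Cavalheiro, J. A. N. Cossich and A. J. Santana, \emph{Controllability of discrete-time linear systems on solvable Lie groups}, arXiv:2302.00145.

\bibitem{BdS} Y. Benoist and N. de Saxc\'e, \emph{A spectral gap theorem in simple Lie groups}, Invent. Math. 205 (2016).

\bibitem{BMP} A. Bicchi, A. Marigo and B. Piccoli, \emph{On the reachability of quantized control systems}, IEEE Trans. Automat. Control 47 (2002).

\bibitem{Bo} A. Borel, \emph{Compact Clifford--Klein forms of symmetric spaces}, Topology 2 (1963).

\bibitem{BG} J. Bourgain and A. Gamburd, \emph{On the spectral gap for finitely-generated subgroups of $SU(2)$}, Invent. Math. 171 (2008).

\bibitem{BISG} R. Boutonnet, A. Ioana and A. Salehi Golsefidy, \emph{Local spectral gap in simple Lie groups and applications}, Invent. Math. 208 (2017); arXiv:1503.06473.

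\bibitem{CSC} T. Cavalheiro, A. Santana and J. Cossich, \emph{Controllability of discrete-time linear systems on Lie groups with finite semisimple center}, arXiv:2308.02991.

\bibitem{CP} Y. Chitour and B. Piccoli, \emph{Controllability for discrete systems with a finite control set}, Math. Control Signals Systems 14 (2001), 173--193.

\bibitem{CE} H. Cohn and N. Elkies, \emph{New upper bounds on sphere packings I}, Ann. of Math. 157 (2003).

\bibitem{CCS} F. Colonius, J. A. N. Cossich and A. J. Santana, \emph{Controllability properties and invariance pressure for linear discrete-time systems}, arXiv:1909.04382.

\bibitem{CCS1} F. Colonius, J. A. N. Cossich and A. J. Santana, \emph{Outer invariance entropy for discrete-time linear systems on Lie groups}, ESAIM Control Optim. Calc. Var. 27 (2021).

\bibitem{DS} A. Da Silva, \emph{Controllability of linear systems on solvable Lie groups}, SIAM J. Control Optim. 54 (2016); arXiv:1411.5979.

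\bibitem{Do} E. Dobrowolski, \emph{On a question of Lehmer and the number of irreducible factors of a polynomial}, Acta Arith. 34 (1979).

\bibitem{DH} R. Drogin and F. Hern\'andez, \emph{Local limit theorems for random isometries of the plane}, arXiv:2601.16295.

\bibitem{ET} P. Erd\H{o}s and P. Tur\'an, \emph{On the distribution of roots of polynomials}, Ann. of Math. 51 (1950).

\bibitem{HRC} A. Harrow, B. Recht and I. Chuang, \emph{Efficient discrete approximations of quantum gates}, J. Math. Phys. 43 (2002).

\bibitem{Ka} R. Kaufman, \emph{On Hausdorff dimension of projections}, Mathematika 15 (1968).

\bibitem{Ku} G. Kuperberg, \emph{Breaking the cubic barrier in the Solovay--Kitaev algorithm}, arXiv:2306.13158.

\bibitem{Ma} K. Mahler, \emph{An inequality for the discriminant of a polynomial}, Michigan Math. J. 11 (1964).

\bibitem{Va} P. P. Varj\'u, \emph{Diophantine property in the group of affine transformations of the line}, arXiv:1211.3647.

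\end{thebibliography}
\end{document}
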